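\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\inert}{\mathbb{I}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Range Condition for Almost-Global Equivariant Tracking of an Underwater Submersible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fully actuated, neutrally buoyant submersible with coincident centres of mass and buoyancy can be controlled by shaping the energy of a Hamiltonian tracking error on $\SE(3)$.
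The resulting law of Hampsey et al.\ is known to converge locally for bounded desired motions.
We show that, for bounded desired velocity, it converges from almost every initial state whenever the desired position grows as $o(t^{1/4})$, and exponentially when that position is bounded.
The exponent $1/4$ is sharp for every inertia and every choice of gains.
On a steady helix of nonzero pitch, some arbitrarily small initial errors produce linearly growing position errors.
We also determine how much additional gain removes the restriction: multiplying the feedback by $(1+t)^\beta$, $\beta\geq0$, gives almost-global tracking of all bounded-velocity trajectories if and only if $\beta>3/2$.
\end{abstract}

\section{Introduction}

The fluid surrounding a submersible adds to its inertia and couples rotation with translation \citep{leonard1997}.
A tracking controller for such a vehicle must therefore treat the whole pose in $\SE(3)$ at once, and its behaviour depends on how the pose error is measured.

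A general geometric framework for tracking was developed by \citet{bullo1999}.
\citet{maithripala2006} and \citet{welde2024} obtained almost-global tracking by using feedforward to make the error dynamics autonomous, so that the regulation theory of \citet{koditschek1989} applies.
The theorem of Welde and Kumar covers every desired trajectory with bounded body velocity.
Passivity-based designs look instead for an error that is already Hamiltonian \citep{fujimoto2003}, and accept that its dynamics are time varying.

On a Lie group, a right-invariant error provides such a structure.
For bounded trajectories, \citet{hampsey2024} proved local asymptotic stability and convergence to the set of equilibria.
\citet{hampsey2025} proved local asymptotic stability when the error inertia is uniformly bounded above and below and has bounded derivative.
The closest work to ours is \citet{hampsey2026}, which carries out this design for the submersible.
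Its proof is local and uses uniform bounds on the error inertia, which hold exactly when the desired position $x_d$ is bounded.
The underlying difficulty is that a right-invariant error depends on the inertial origin.
\citet{bullo1995} raised this objection, and \citet{hampsey2026} leave the resulting lever arm as a topic for further work.
To our knowledge, it has not been determined how far a vehicle under this control may travel.

In this paper, we answer that question and replace local convergence by almost-global convergence.
The notation, the model and the error system are set up in \S\ref{sec:prelims}--\S\ref{sec:error}.
In \S\ref{sec:tracking} we prove that, for bounded desired velocity, the law of \citet{hampsey2026} tracks from almost every initial state provided that
\begin{align}
\lim_{t\to\infty}\frac{1}{\log t}\int_0^t\frac{\mathrm{d}s}{(1+|x_d(s)|^2)^2}=\infty. \label{eq:range}
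\end{align}
No tuning is required, and the result comes with a rate.
The same theorem shows that a polynomially growing gain factor gives almost-global exponential tracking of any trajectory whose velocity grows at most polynomially.
In \S\ref{sec:sharp} we prove a converse, valid for every inertia and all gains.
The integral condition is necessary for tracking all bounded-velocity trajectories with $|x_d|=O(r)$, where $r$ is any smooth nondecreasing function with bounded slope.
We also show that constant gains fail on every steady helix of nonzero pitch.
Hence the convergence of the error asserted in \citet[Theorem 5.1]{hampsey2026}, which is stated without a hypothesis on $x_d$, does require one.
The results are applied to a BlueROV2 model in \S\ref{sec:example}, and their scope is discussed in \S\ref{sec:discussion}.

Several tools in the proofs are classical.
We add a cross term to the energy and use a gradient inequality, as in \citet{koditschek1989} and \citet{begout2015}.
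We compare pairs of solutions through a relative energy in the sense of \citet{dafermos1979}.
The lower bounds borrow the guiding centre from the theory of charged particles \citep{northrop1963}.
Integral criteria for systems with a time-varying scalar damping go back to work such as \citet{hatvani1995} and \citet{cabot2009}.

\section{Preliminaries}
\label{sec:prelims}

Write $Q=(R,x)\in\SE(3)$, and identify $U=(\omega,v)\in\R^6$ with $U^\wedge\in\mathfrak{se}(3)$, so that $\dot Q=QU^\wedge$ means $\dot R=R\omega^\times$ and $\dot x=Rv$.
The adjoint maps are the matrices
\begin{align*}
\Ad_Q=\begin{pmatrix}R&0\\x^\times R&R\end{pmatrix},\qquad
\ad_U=\begin{pmatrix}\omega^\times&0\\v^\times&\omega^\times\end{pmatrix},
\end{align*}
and their duals are their transposes.
They satisfy $\ad_UU=0$, $\|\Ad_Q^{\pm1}\|\leq1+|x|$ and
\begin{align}
\ddt\Ad_Q=\Ad_Q\ad_U,\qquad \Ad_Q\ad_U\Ad_Q^{-1}=\ad_{\Ad_QU}. \label{eq:ad}
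\end{align}
The letters $c$ and $C$ denote positive constants that may change from line to line.

The \emph{gains} are fixed symmetric $3\times3$ matrices $K_p^R,K_p^x,K_d^R,K_d^x$.
The last three are positive definite, and the eigenvalues of $K_p^R$ satisfy $k_i+k_j>0$ for $i\neq j$.
Repeated eigenvalues are allowed.
Set $K=\diag(K_d^R,K_d^x)$ and
\begin{align*}
\Upsilon(Q)=\Upsilon_R(R)+\tfrac12x^\top K_p^xx,\qquad \Upsilon_R(R)=\tfrac12\tr\big(K_p^R(I-R)\big).
\end{align*}
The gradient $g=(g_R,g_x)$, defined by $\ddt\Upsilon(Q)=g(Q)\cdot U$, has components
\begin{align*}
g_R=\tfrac12\big(K_p^RR-R^\top K_p^R\big)^\vee,\qquad g_x=R^\top K_p^xx,
\end{align*}
where $(\cdot)^\vee$ inverts $(\cdot)^\times$.

\begin{lemma}
\label{lem:potential}
The function $\Upsilon$ is proper and has finitely many critical values. Denote the least positive one by $\Upsilon_1$.
\begin{enumerate}
\item[(a)] $\|R-I\|^2+|x|^2+|g|^2\leq C\Upsilon$.
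\item[(b)] If $\Upsilon_*$ is a critical value and $E$ is less than every critical value above $\Upsilon_*$, then $\Upsilon-\Upsilon_*\leq C|g|^2$ on $\{\Upsilon\leq E\}$.
\item[(c)] At every critical point other than the identity, the Hessian of $\Upsilon$ has a negative direction.
\end{enumerate}
\end{lemma}

\begin{proof}
The translational term is a positive definite quadratic form, comparable to $|g_x|^2$, so it suffices to consider $\Upsilon_R$.
Represent $R$ by a unit quaternion $(q_0,q_1,q_2,q_3)$ in an eigenbasis of $K_p^R$.
Then $\Upsilon_R=\sum_ia_iq_i^2$, where $a_0=0$ and $a_i=\tr K_p^R-k_i>0$ for $i\geq1$.
The gradient on the unit sphere has components $2(a_i-\Upsilon_R)q_i$, and its norm is comparable to $|g_R|$.
Thus the critical values are the $a_i$, and (a) follows.
On $\{\Upsilon_R\leq E\}$ one has
\begin{align*}
\Upsilon_R-\Upsilon_*\leq\sum_{a_i>\Upsilon_*}(a_i-\Upsilon_*)q_i^2\leq C\sum_i(a_i-\Upsilon_R)^2q_i^2,
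\end{align*}
which gives (b).
A critical point with value $\Upsilon_*>0$ has $q_0=0$.
Along the great circle from it to $(1,0,0,0)$ the function equals $\Upsilon_*\cos^2s$, which gives (c).
\end{proof}

\section{Dynamical Model}
\label{sec:model}

As in \citet{hampsey2026}, the vehicle is fully actuated and neutrally buoyant, and its centres of mass and buoyancy coincide.
Its inertia, including added mass, is an arbitrary symmetric positive definite matrix
\begin{align*}
\inert=\begin{pmatrix}J&D\\D^\top&M\end{pmatrix}.
\end{align*}
With body velocity $U$, momentum $P=(\pi,p)=\inert U$ and input $F=(\tau,f)$, the Kirchhoff equations read
\begin{align}
\dot Q=QU^\wedge,\qquad \dot P=\ad_U^\top P+F. \label{eq:plant}
\end{align}
The state is $\xi=(Q,P)$.
A \emph{desired trajectory} $\xi_d=(Q_d,P_d)$ is a solution of \eqref{eq:plant} on $[0,\infty)$ with continuous input $F_d$.
Its velocity is $U_d$, and we put $\rho=(1+|x_d|^2)^{1/2}$.
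We write $\xi\to\xi_d$ if
\begin{align*}
d:=\|R-R_d\|+|x-x_d|+|P-P_d|\to0.
\end{align*}

\section{Lie Group Error and Dynamics}
\label{sec:error}

Let $A=\Ad_{Q_d}$ and $u=U-U_d$.
The equivariant error $\xi_E=(Q_E,P_E)$ of \citet{hampsey2026} and its velocity are
\begin{align*}
Q_E=(R_E,x_E)=QQ_d^{-1},\qquad P_E=A^{-\top}\inert u,\qquad U_E=Au.
\end{align*}
Its size is $d_E=\|R_E-I\|+|x_E|+|P_E|$.
The lever arm appears in the identity
\begin{align}
x-x_d=x_E+(R_E-I)x_d. \label{eq:lever}
\end{align}

Given a nondecreasing $C^1$ \emph{gain factor} $\kappa(t)\geq1$, consider the control law
\begin{align}
F=F_d-\ad_u^\top P_d-\ad_{U_d}^\top\inert u-\kappa A^\top\big(KU_E+g(Q_E)\big). \label{eq:law}
\end{align}
For $\kappa\equiv1$, the two components of \eqref{eq:law} are exactly the torque and force of \citet[Theorem 5.1]{hampsey2026}.
Substitution in \eqref{eq:plant} gives the closed loop
\begin{align}
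\dot Q_E=Q_EU_E^\wedge,\qquad \inert\dot u=\ad_u^\top\inert u-\kappa A^\top(KU_E+g). \label{eq:loop}
\end{align}
By \eqref{eq:ad},
\begin{align}
\dot P_E=\ad_{U_E}^\top P_E-A^{-\top}\ad_{U_d}^\top\inert u-\kappa(KU_E+g),
\qquad A^{-\top}\ad_{U_d}^\top\inert u=\ad_{AU_d}^\top P_E. \label{eq:PE}
\end{align}
The energy $\calL=T+\Upsilon(Q_E)$, with $T=u^\top\inert u/(2\kappa)$, satisfies
\begin{align}
\dot\calL=-U_E^\top KU_E-\frac{\dot\kappa}{\kappa}T\leq-c|U_E|^2. \label{eq:energy}
\end{align}
In particular, all solutions exist for all $t\geq0$.
Lemma \ref{lem:potential}(a) and \eqref{eq:lever} give
\begin{align}
d+d_E\leq C\rho\sqrt{\kappa\calL}. \label{eq:size}
\end{align}

\section{Tracking Control}
\label{sec:tracking}

The error inertia $A^{-\top}\inert A^{-1}$ has norm of order $\rho^2$, while the feedback has strength $\kappa$.
The next theorem measures their ratio by a weight $m$, and shows that the energy decays at the rate $m^{-2}$.

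\begin{theorem}
\label{thm:main}
Let $\xi_d$ be a desired trajectory and $\kappa$ a gain factor.
Let $m$ be a positive $C^1$ function, and suppose that $\kappa$ and $m$ grow at most polynomially and satisfy
\begin{align}
\frac{\dot\kappa}{\kappa}+\frac{|\dot m|}{m}\leq C_0,\qquad 1+\frac{\rho^2(1+|U_d|)}{\kappa}\leq C_0m \label{eq:weight}
\end{align}
for some constant $C_0$.
Put $S(t)=\int_0^tm(s)^{-2}\,\mathrm{d}s$, and apply the law \eqref{eq:law}.
\begin{enumerate}
\item[(i)] For each $E<\Upsilon_1$ there are $c,C>0$, depending only on $E$, $C_0$, the inertia and the gains, such that $\calL(0)\leq E$ implies
\[
\calL(t)\leq C\calL(0)\exp(-cS(t)).
\]
\item[(ii)] Suppose that $S(t)/\log t\to\infty$.
Then $\xi_d$ is Lyapunov stable with respect to $d$.
Moreover, there are $c>0$ and an open set of initial states, with complement of measure zero, from which
\[
d+d_E+|F-F_d|=O\big(\exp(-cS(t))\big).
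\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a strictly decreasing energy.}
Fix any $E>0$ and consider solutions with $\calL(0)\leq E$.
Then $Q_E$ stays in a compact set, so $|g|\leq C$ and $|\dot g|\leq C|U_E|$.
Let $Y=P_E/\kappa$.
Since $\|A^{\pm1}\|\leq2\rho$, conditions \eqref{eq:weight} and equation \eqref{eq:PE} give $m\geq1/C_0$ and
\begin{align}
|Y|\leq Cm|U_E|,\quad |Y|^2\leq CmT,\quad T\leq Cm|U_E|^2,\quad |\dot Y+g|\leq Cm\big(|U_E|+|U_E|^2\big). \label{eq:Y}
\end{align}
Therefore
\begin{align*}
\ddt\frac{g\cdot Y}{m^2}\leq\frac{-|g|^2+Cm|g||U_E|+Cm|U_E|^2}{m^2}\leq-\frac{|g|^2}{2m^2}+C|U_E|^2.
\end{align*}
Define $W=\calL+\varepsilon m^{-2}g\cdot Y$.
For small $\varepsilon>0$, \eqref{eq:energy} and \eqref{eq:Y} yield
\begin{align}
\dot W\leq-c|U_E|^2-\frac{c}{m^2}\big(T+|g|^2\big),\qquad |W-\calL|\leq C\varepsilon\big(T+|g|^2\big)\leq\tfrac12\calL. \label{eq:W}
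\end{align}
If $E<\Upsilon_1$, then $\calL\leq C(T+|g|^2)$ by Lemma \ref{lem:potential}(b).
Hence $\dot W\leq-cm^{-2}W$, which proves (i).
The same estimate holds from any initial time.

\emph{Step 2: every solution converges rapidly.}
Assume from now on that $S(t)/\log t\to\infty$.
Call a function \emph{rapidly decaying} if it is $O(t^{-k})$ for every $k$.
Then $\exp(-cS)$ decays rapidly for every $c>0$.
By \eqref{eq:weight}, $\rho$ and $|U_d|$ grow at most polynomially.

Take any solution.
By \eqref{eq:W}, $m^{-2}(T+|g|^2)$ is integrable, whereas $m^{-2}$ is not.
Along some sequence of times tending to infinity, therefore, $T\to0$ and $Q_E$ tends to a critical point $Q_*$.
Both $\calL$ and $W$ are nonincreasing, so both decrease to $\Upsilon_*=\Upsilon(Q_*)$.
For large $t$, Lemma \ref{lem:potential}(b) gives
\[
0\leq W-\Upsilon_*\leq C(T+|g|^2).
\]
By \eqref{eq:W}, $W-\Upsilon_*$ decays rapidly, and so does $\int_t^\infty|U_E|^2$.
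The Cauchy--Schwarz inequality on dyadic intervals shows that $\int_t^\infty|U_E|$ decays rapidly.
Thus $Q_E\to Q_*$, and $g$ and $\Upsilon-\Upsilon_*$ decay rapidly.
For small $\varepsilon$, \eqref{eq:W} also gives
\[
\tfrac12T\leq(W-\Upsilon_*)+|\Upsilon-\Upsilon_*|+C|g|^2.
\]
Since $|U_E|\leq C\rho\sqrt{\kappa T}$, we conclude that $m|U_E|+|g|$ decays rapidly.

\emph{Step 3: the other critical points attract a null set.}
By Lemma \ref{lem:potential}(c), the critical points other than the identity are covered by the interiors of finitely many closed coordinate balls $\mathcal O$ with two properties.
The critical points in $\mathcal O$ share one critical value, and $\partial_1^2\Upsilon\leq-2c_{\mathcal O}<0$ on $\mathcal O$.
In the coordinates $z$ of such a ball,
\[
\dot z=L(z)U_E,\qquad g=L(z)^\top\nabla\Upsilon(z),
\]
with $L$ smooth and invertible.
For an integer $j\geq1$, let $\mathcal E_j$ be the set of states $(z,u)$ at time $j$ whose solutions satisfy
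\begin{align}
z(t)\in\mathcal O,\qquad m|U_E|+|g|\leq t^{-3}\qquad\text{for all }t\geq j. \label{eq:trapped}
\end{align}
This set is closed.
We show that it has measure zero for large $j$.

Take two solutions satisfying \eqref{eq:trapped}, and let $\Delta$ denote the second minus the first.
Their relative energy is
\begin{align*}
\mathcal D=\frac{\Delta u^\top\inert\Delta u}{2\kappa}+\big[\Upsilon(z_2)-\Upsilon(z_1)-\nabla\Upsilon(z_1)\cdot\Delta z\big].
\end{align*}
We have $\Delta(\ad_u^\top\inert u)=\ad_{\Delta u}^\top\inert u_2+\ad_{u_1}^\top\inert\Delta u$, and the first summand is orthogonal to $\Delta u$.
Hence the derivative of the kinetic term in $\mathcal D$ is at most
\begin{align*}
(\ad_{U_{E,1}}\Delta U_E)\cdot\Delta Y-\Delta U_E^\top K\Delta U_E-\Delta U_E\cdot\Delta g,
\end{align*}
where $|\Delta Y|\leq Cm|\Delta U_E|$.
The derivative of the bracket in $\mathcal D$ is
\begin{align*}
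\Delta(\nabla\Upsilon)\cdot\Delta\dot z+\big(\Delta(\nabla\Upsilon)-\nabla^2\Upsilon(z_1)\Delta z\big)\cdot\dot z_1.
\end{align*}
Use $\Delta\dot z=L(z_2)\Delta U_E+(\Delta L)U_{E,1}$ and $\Delta g=L(z_2)^\top\Delta(\nabla\Upsilon)+(\Delta L)^\top\nabla\Upsilon(z_1)$ to write this as
\begin{align*}
\Delta g\cdot\Delta U_E+O\big(|U_{E,1}||\Delta z|^2+|g_1||\Delta z||\Delta U_E|\big).
\end{align*}
Adding the two derivatives and applying \eqref{eq:trapped}, we obtain
\begin{align}
\dot{\mathcal D}\leq-c|\Delta U_E|^2+Ct^{-3}\big(|\Delta z|^2+|\Delta U_E|^2\big), \label{eq:rel}
\end{align}
with constants independent of $j$ and of the two solutions.

Let $\mathcal I=\int_j^\infty|\Delta U_E|^2<\infty$.
From $|\Delta\dot z|\leq C|\Delta U_E|+Ct^{-3}|\Delta z|$ and Gronwall's inequality,
\[
|\Delta z(t)|^2\leq C\big(|\Delta z(j)|^2+t\mathcal I\big).
\]
Both solutions tend to critical points with the same critical value, and the kinetic term in $\mathcal D$ is at most $Cm|\Delta U_E|^2$.
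Thus $\mathcal D\to0$.
Integrating \eqref{eq:rel} gives
\[
-\mathcal D(j)\leq-c\mathcal I+Cj^{-1}\big(|\Delta z(j)|^2+\mathcal I\big),
\]
so $\mathcal D(j)\geq-Cj^{-1}|\Delta z(j)|^2$ for large $j$.
If the two states at time $j$ differ only in the first coordinate of $z$, then also $\mathcal D(j)\leq-c_{\mathcal O}|\Delta z(j)|^2$.
For large $j$ this forces $\Delta z(j)=0$.
Every line in that coordinate direction therefore meets $\mathcal E_j$ at most once, and $\mathcal E_j$ is null by Fubini's theorem.

\emph{Step 4: conclusion.}
By Step 2, a solution with $\Upsilon_*>0$ satisfies \eqref{eq:trapped} for some $\mathcal O$ and all large $j$.
The flow from time $0$ to time $j$ is a local diffeomorphism, so the initial states of these solutions lie in a countable union of null sets.
The remaining initial states are those for which $\calL(t)<\Upsilon_1/2$ at some time, and they form an open set.
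For them, Step 1 gives $\calL=O(\exp(-cS))$ with a common $c$.
By \eqref{eq:size} and \eqref{eq:law}, $d+d_E+|F-F_d|$ is at most a polynomial in $t$ times $\sqrt\calL$.
The polynomial is absorbed by reducing $c$.
The same bound, together with (i), proves stability.
\end{proof}

\begin{corollary}
\label{cor:main}
The conclusions of Theorem \ref{thm:main}(ii) hold in each of the following cases.
\begin{enumerate}
\item[(a)] $\kappa\equiv1$, $U_d$ is bounded, and \eqref{eq:range} holds.
This includes $|x_d|=o(t^{1/4})$, and the convergence is exponential when $x_d$ is bounded.
\item[(b)] $|U_d|=O(t^k)$ for some $k\geq0$, and $\kappa=(1+t)^\beta$ with $\beta\geq3k+2$.
The convergence is then exponential.
\end{enumerate}
\end{corollary}

\begin{proof}
Note that $|\dot x_d|\leq|U_d|$. Take $m=\rho^2$ in (a) and $m=1$ in (b).
\end{proof}

\begin{remark}
For $\kappa\equiv1$, some restriction on the velocity is needed even when $x_d=0$.
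Take $\inert=I_6$ and let $R_d$ rotate about a fixed unit vector $e$ at the rate $\Omega=(1+t)^2$.
The angular part of $U_E$ satisfies $\dot\omega_E=\Omega e\times\omega_E-K_d^R\omega_E-g_R$, so
\[
\ddt\big[R_E(e+\omega_E/\Omega)\big]=O\big(\sqrt\calL/\Omega\big).
\]
Start at a large time $t_0$ with $u=0$, $x_E=0$ and a small rotation about an axis normal to $e$.
Then $R_Ee$ moves by only $O(|R_E(t_0)e-e|/t_0)$ and does not tend to $e$.
\end{remark}

\section{Sharpness of the Range Condition}
\label{sec:sharp}

Call a set of initial states \emph{adjacent} if it is open and its closure contains $\xi_d(0)$.
The flow of \eqref{eq:loop} over a finite time is a local diffeomorphism fixing the zero error.
Adjacent sets may therefore be constructed at any later time $t_0$ and pulled back to time $0$.

\begin{theorem}
\label{thm:sharp}
Fix any inertia and any gains.
Let $r,\kappa:[0,\infty)\to[1,\infty)$ be smooth, with $\dot r$ bounded and with $\kappa$ and $m=r^2/\kappa$ nondecreasing.
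Let $\mathcal T_r$ be the class of desired trajectories with $U_d$ bounded and $|x_d|=O(r)$.
For the law \eqref{eq:law}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{t\to\infty}\frac1{\log t}\int_0^t\frac{\kappa(s)^2}{r(s)^4}\,\mathrm{d}s=\infty$.
\item[(b)] For every $\xi_d\in\mathcal T_r$, one has $\xi\to\xi_d$ from almost every initial state.
\item[(c)] For every $\xi_d\in\mathcal T_r$, the error $x-x_d$ is bounded for each initial state in some neighbourhood of $\xi_d(0)$.
\end{enumerate}
Moreover, $R_E\to I$ locally for every $\xi_d\in\mathcal T_r$ if and only if $\int_0^\infty\kappa^2r^{-4}=\infty$.
\end{theorem}

With $\kappa\equiv1$ and $r=(1+t)^\gamma$, $0\leq\gamma\leq1$, condition (a) is $\gamma<1/4$.
With $r=1+t$, the class $\mathcal T_r$ contains all trajectories of bounded velocity.
For $\kappa=(1+t)^\beta$, $0\leq\beta\leq2$, condition (a) is then $\beta>3/2$.
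Larger $\beta$ is covered by Corollary \ref{cor:main}(b).

\begin{theorem}
\label{thm:helix}
Fix any inertia and any gains, and let $\kappa\equiv1$.
Suppose that $U_d=(\omega_d,v_d)$ is constant with $\omega_d\cdot v_d\neq0$, so that the desired motion is a screw of nonzero pitch.
Then there is an adjacent set of initial states from which $R_E$ does not tend to $I$ and $|x-x_d|/t$ has a positive limit.
\end{theorem}

Both proofs exploit a gyroscopic effect.
When the desired frame spins about the direction of $x_d$, a tilt error mainly precesses, and very little of its energy is dissipated.

\subsection{Spinning trajectories}

For a unit vector $e$ and a constant $\Omega\neq0$, let
\[
X(t)=(\Gamma(t),r(t)e),\qquad \Gamma(t)=\exp(\Omega te^\times).
\]
The body and spatial velocities of $X$ both equal $(\Omega e,\dot re)$.
Suppose that $Q_d=XG$ with $G\in\SE(3)$ constant.
Replacing $u$ by $\Ad_Gu$ and $\inert$ by $\Ad_G^{-\top}\inert\Ad_G^{-1}$ leaves $Q_E$, $U_E$, $P_E$ and $\calL$ unchanged, and turns \eqref{eq:loop} into the same system with $A=\Ad_X$.
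We make this replacement.

For the rest of this section we drop the subscript $E$ from $R_E$, $U_E=(\omega,v)$ and $P_E=(\pi,p)$.
Let $\Pi$ be the orthogonal projection onto $e^\perp$, write $\omega_\perp=\Pi\omega$, and put
\begin{align*}
\ell=\sqrt\calL,\qquad m=r^2/\kappa,\qquad \alpha=\dot r/r,\qquad \mu=m^{-1}+\alpha.
\end{align*}
We work where $\ell$ is small, $m$ is large, $0\leq\alpha\leq1$ and $0\leq\dot\kappa/\kappa\leq2\alpha$.
\emph{Implied constants depend only on the inertia, the gains and $\Omega$, and not on $r$ or $\kappa$}, except in the proof of Theorem \ref{thm:helix}.
Note that $r^2\geq m$.

Write $\hat J=\Gamma J\Gamma^\top$, and similarly $\hat D$ and $\hat M$.
With $w=v-re\times\omega$, one has $u=(\Gamma^\top\omega,\Gamma^\top w)$ and
\begin{align}
p=\hat D^\top\omega+\hat Mw,\qquad \pi=\hat J\omega+\hat Dw+re\times p. \label{eq:momenta}
\end{align}
Consequently
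\begin{align}
|p|+|e\cdot\pi|+|\pi|/r\leq C|u|\leq C\min\big(r|U|,\sqrt\kappa\,\ell\big). \label{eq:bounds}
\end{align}
Equation \eqref{eq:PE} becomes
\begin{align}
\dot\pi&=\Omega e\times\pi+\dot re\times p-\omega\times\pi-v\times p-\kappa g_R+O(\kappa|U|),\notag\\
\dot p&=\Omega e\times p-\omega\times p-\kappa g_x+O(\kappa|U|). \label{eq:spin}
\end{align}
On the plane $e^\perp$, define
\begin{align*}
N=\Pi\Big[-e^\times\hat Me^\times+\frac1r\big(e^\times\hat D^\top-\hat De^\times\big)\Big]\Pi,
\qquad h=\frac{N^{-1}\Pi\pi}{r^2}.
\end{align*}
The operator $N$ is symmetric and, for large $r$, uniformly positive definite.
It has the form $\Gamma N_0(r)\Gamma^\top$, so
\begin{align}
\ddt N^{-1}=\Omega\big(e^\times N^{-1}-N^{-1}e^\times\big)+O(\alpha). \label{eq:N}
\end{align}
We call $e$ \emph{aligned} if $Me$ and $D^\top e$ are both multiples of $e$.

\begin{lemma}
\label{lem:h}
One has $|h|\leq C\min(|U|,\ell/\sqrt m)$, $h=\omega_\perp+O(|U|/r)$, and
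\begin{align}
\dot h=\Omega e\times h-m^{-1}N^{-1}\Pi g_R+O\big(|U|^2+\mu|U|\big). \label{eq:hdot}
\end{align}
If $e$ is aligned, then in addition
\begin{align}
h=\omega_\perp+r^{-1}e\times v+O(|U|/r^2),\qquad |e\cdot\pi|\leq C|U|. \label{eq:aligned}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:bounds}.
Expanding \eqref{eq:momenta} gives
\begin{align*}
\Pi\pi=r^2N\omega_\perp+r\big[(e\cdot\omega)\,e\times\hat D^\top e+e\times\hat Mv\big]+O(|U|),
\end{align*}
so $h=\omega_\perp+O(|U|/r)$.
By \eqref{eq:N},
\[
\dot h=\Omega e\times h+r^{-2}N^{-1}\Pi(\dot\pi-\Omega e\times\pi)+O(\alpha|h|).
\]
Inserting \eqref{eq:spin} and \eqref{eq:bounds} gives \eqref{eq:hdot}.
If $e$ is aligned, then $e\times\hat D^\top e=0$ and
\[
e\times\hat Mv=-e^\times\hat Me^\times(e\times v)=N(e\times v)+O(|v|/r).
\]
This gives the first part of \eqref{eq:aligned}.
The second follows from $e\cdot\pi=e\cdot\hat J\omega+(\hat D^\top e)\cdot w$ and $e\cdot w=e\cdot v$.
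\end{proof}

We remove the fast rotation in \eqref{eq:hdot} by shifting the attitude.
For $|\eta|\leq1$, the body angular velocity of $\bar R=R\exp(\eta^\times)$ is
\begin{align}
\bar\omega=\omega+\dot\eta+O\big(|\eta|(|\omega|+|\dot\eta|)\big). \label{eq:shift}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:helix}]
By Chasles' theorem, $Q_d=G_0XG$ for constant $G_0,G\in\SE(3)$, with $\Omega\neq0$ and $r=at$, $a>0$.
Replace $Q_E$ by $G_0^{-1}Q_EG_0$.
This removes $G_0$ from \eqref{eq:loop}, at the cost of replacing $K$ by $\Ad_{G_0}^\top K\Ad_{G_0}$ and $\Upsilon$ by $\Upsilon(G_0\,\cdot\,G_0^{-1})$.
Equations \eqref{eq:energy} and \eqref{eq:spin}, Lemma \ref{lem:h} and the bound $|g|\leq C\ell$ remain valid.
Constants may now depend on $G_0$, $G$ and $a$.

Take $\eta=\Omega^{-1}e\times h$, so that $|\eta|\leq C\min(|U|,\ell/t)$.
Lemma \ref{lem:h} gives $\dot\eta=-\omega_\perp+O(|U|^2+|U|/t+\ell/t^2)$.
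By \eqref{eq:shift},
\begin{align*}
\Big|\ddt(\bar Re)\Big|=|\bar\omega_\perp|\leq C\big(|U|^2+|U|/t+\ell/t^2\big).
\end{align*}
By \eqref{eq:energy}, $\int_{t_0}^\infty|U|^2\leq C\ell(t_0)^2$ and $\ell\leq\ell(t_0)$.
Hence $Re$ has a limit $e_\infty$, and
\begin{align}
|e_\infty-R(t_0)e|\leq C\ell(t_0)\big(\ell(t_0)+t_0^{-1/2}\big). \label{eq:drift}
\end{align}
There is $\gamma>0$, independent of $t_0$, such that $|Re-e|>\gamma\ell$ whenever $u=0$, $x_E=0$ and $R\neq I$ is a small rotation about an axis normal to $e$.
For large $t_0$ and small $\ell_0$, the conditions $\ell<\ell_0$ and $|Re-e|>\gamma\ell$ at time $t_0$ therefore define an adjacent set.
On this set, \eqref{eq:drift} gives $e_\infty\neq e$.
Finally, the position component of $XG$ is $ate+O(1)$, so $|x-x_d|=at|Re-e|+O(1)$.
\end{proof}

\subsection{The slowest rate of decay}

A finer estimate along an aligned axis shows that the rate in Theorem \ref{thm:main} is attained, up to the constant in the exponent.

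\begin{proposition}
\label{prop:lower}
For any inertia and gains there are a unit vector $e$, an offset $b\in\R^3$ and a constant $C_*$ with the following property.
Let $r>0$ and $\kappa\geq1$ be smooth, with $\dot r$ bounded, $\kappa$ and $m=r^2/\kappa$ nondecreasing, and $m\to\infty$.
Let
\[
R_d=\exp(te^\times),\qquad x_d=re+R_db,\qquad S(t)=\int_0^tm^{-2}.
\]
Then there is an adjacent set on which every solution satisfies, for some $c>0$ and all large $t$,
\begin{align}
\|R_E-I\|\geq c\exp(-C_*S),\qquad |x-x_d|\geq c\,r\exp(-C_*S). \label{eq:lower}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: every vehicle has an aligned axis.}
Let $e$ be a unit eigenvector of $M$.
The desired trajectory is $XG$ with $\Omega=1$ and $G=(I,b)$.
The change of inertia described above keeps $M$ and replaces $D^\top$ by $D^\top-Mb^\times$.
The map $b\mapsto M(b\times e)$ is onto $e^\perp$.
We can thus choose $b$ with $M(b\times e)=\Pi D^\top e$, which makes $e$ aligned for the new inertia.
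Since $m\to\infty$ and $\dot r$ is bounded, $r\to\infty$ and $\alpha\to0$.
The standing assumptions on $m$, $\alpha$ and $\kappa$ therefore hold for large $t$.

\emph{Step 2: the part of the energy that is dissipated quickly.}
Put
\[
g_H=(e\cdot g_R,\,g_x),\qquad p_H=(e\cdot\pi,\,p),\qquad \nu^2=|U|^2+|g_H|^2/m.
\]
By \eqref{eq:spin} and \eqref{eq:bounds},
\begin{align}
e\cdot\dot\pi&=-\kappa\,e\cdot g_R+O\big(r^2|U|^2+\kappa|U|\big), \label{eq:axial}\\
\dot p&=-\kappa g_x+O\big(r|U|+r|U|^2+\kappa|U|\big). \notag
\end{align}
Together with $|p_H|\leq Cr|U|$ and $|\dot g_H|\leq C|U|$, this gives
\[
\ddt\frac{g_H\cdot p_H}{r^2}=-\frac{|g_H|^2}{m}+O\Big(\frac{|g_H||U|}{\sqrt m}+|U|^2\Big).
\]
For a small fixed $\varepsilon>0$, the function $\Lambda=\calL+\varepsilon r^{-2}g_H\cdot p_H$ therefore satisfies
\begin{align}
\dot\Lambda\leq-c_0\nu^2,\qquad \Lambda=\ell^2\big(1+O(1/m)\big), \label{eq:Lambda}
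\end{align}
for some $c_0>0$.

For $R$ near $I$, let $\Upsilon_s(R)$ be the minimum of $\Upsilon_R(R\exp(\theta e^\times))$ over small $\theta$.
The Hessian of $\Upsilon_R$ at $I$ is positive definite, so $\Upsilon_s$ is smooth by the implicit function theorem.
It is locally invariant under $R\mapsto R\exp(\theta e^\times)$.
Hence its gradient $\sigma(R)$ is orthogonal to $e$, and
\[
\sigma=O(\ell),\qquad 0\leq\Upsilon_s\leq C|Re-e|^2.
\]
The nonnegative function $\Upsilon_R-\Upsilon_s$ vanishes, together with its gradient, on the surface $\Sigma=\{e\cdot g_R=0\}$.
The function $e\cdot g_R$ has nonzero differential at $I$.
By Hadamard's lemma there is a smooth vector function $\chi(R)$ with
\begin{align}
g_R=\sigma+(e\cdot g_R)\chi,\qquad \Upsilon_R-\Upsilon_s\leq C(e\cdot g_R)^2. \label{eq:hadamard}
\end{align}
Since $T\leq Cm|U|^2$, it follows that
\begin{align}
\calL-\Upsilon_s(R)\leq Cm\nu^2. \label{eq:gap}
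\end{align}

\emph{Step 3: the tilt energy is almost conserved.}
Let $y=R^\top x_E$, so that $\dot y=v-\omega\times y$ and $|y|\leq C|g_x|$.
Choose the shift
\[
\eta=e\times(h+y/r),\qquad |\eta|\leq C\min\big(\nu,\ell/\sqrt m\big).
\]
By \eqref{eq:hdot} and \eqref{eq:aligned},
\[
\dot\eta=-\omega_\perp-m^{-1}e\times N^{-1}\Pi g_R+O(\nu^2+\mu\nu).
\]
Equation \eqref{eq:shift} then gives
\[
\bar\omega_\perp=-m^{-1}e\times N^{-1}\Pi g_R+O(\nu^2+\mu\nu).
\]
Now $\ddt\Upsilon_s(\bar R)=\sigma(\bar R)\cdot\bar\omega_\perp$, where $\sigma(\bar R)$ is $O(\ell)$ and equals $\sigma(R)+O(\nu)$.
Write $\sigma=\sigma(R)$ and $\psi=(e\times\sigma)\cdot N^{-1}\Pi\chi$.
Using \eqref{eq:hadamard}, we get
\begin{align*}
\ddt\Upsilon_s(\bar R)=\frac{(e\times\sigma)\cdot N^{-1}\sigma}{m}+\frac{\psi\,e\cdot g_R}{m}+O\big(\ell\nu^2+\mu\ell\nu\big).
\end{align*}
Each of the two leading terms is a time derivative up to a small error.
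Indeed, \eqref{eq:N}, $\dot\sigma=O(|U|)$ and $|\dot m|\leq2\alpha m$ give
\begin{align*}
\ddt\frac{\sigma\cdot N^{-1}\sigma}{2m}=-\frac{(e\times\sigma)\cdot N^{-1}\sigma}{m}+O\Big(\frac{\ell\nu+\alpha\ell^2}{m}\Big).
\end{align*}
Also $\psi=O(\ell)$ and $\dot\psi=O(\ell+|U|)$, so \eqref{eq:axial} and the second part of \eqref{eq:aligned} give
\begin{align*}
\ddt\frac{\psi\,e\cdot\pi}{r^2}=-\frac{\psi\,e\cdot g_R}{m}+O\Big(\ell\nu^2+\frac{\ell\nu+\nu^2}{m}\Big).
\end{align*}
Consequently
\[
\Phi=\Upsilon_s(\bar R)+\frac{\sigma\cdot N^{-1}\sigma}{2m}+\frac{\psi\,e\cdot\pi}{r^2}
\]
satisfies
\begin{align}
\Phi=\Upsilon_s(R)+O\big(\ell^2/\sqrt m\big) \label{eq:Phi}
\end{align}
and $|\dot\Phi|\leq C[(\ell+m^{-1})\nu^2+\mu\ell\nu+\mu^2\ell^2]$.
By Young's inequality, for $\ell<\ell_0$ with $\ell_0$ small, and $t\geq t_0$ with $t_0$ large,
\begin{align}
|\dot\Phi|\leq\tfrac14c_0\nu^2+C_1\mu^2\Lambda. \label{eq:Phidot}
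\end{align}
The constant $C_1$ does not depend on $r$ or $\kappa$.
The condition $\ell<\ell_0$ is preserved in forward time.

\emph{Step 4: the tilt energy remains dominant.}
Along a nonzero error solution, set $\zeta=\Phi/\Lambda$.
When $\zeta\geq1/2$, equations \eqref{eq:Lambda} and \eqref{eq:Phidot} give
\[
\dot\zeta\geq\frac{c_0\nu^2}{4\Lambda}-C_1\mu^2.
\]
When $\zeta\leq3/4$ and $t_0$ is large, \eqref{eq:Lambda} and \eqref{eq:Phi} give $\calL-\Upsilon_s(R)\geq\Lambda/8$.
By \eqref{eq:gap}, this implies $\nu^2/\Lambda\geq c/m$.
Therefore, for $1/2\leq\zeta\leq3/4$ and large $t_0$,
\[
\dot\zeta\geq c/m-2C_1m^{-2}-2C_1\alpha^2\geq-2C_1\alpha^2.
\]
Since $r$ is nondecreasing, $\int_{t_0}^\infty\alpha^2\leq(\sup\dot r)/r(t_0)$.
Increase $t_0$ so that $2C_1\int_{t_0}^\infty\alpha^2<1/4$.
Then $\zeta(t_0)>3/4$ implies $\zeta(t)>1/2$ for all $t\geq t_0$.

The conditions $0<\ell<\ell_0$ and $\zeta>3/4$ at time $t_0$ define an adjacent set.
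To see this, take $u=0$, $x_E=0$ and $R\in\Sigma\setminus\{I\}$ arbitrarily close to $I$.
There $\calL=\Upsilon_s(R)$, so $\zeta=1+O(m^{-1/2})$.

For a solution starting in this set, $Z=\Phi-\Lambda/4$ satisfies $\Lambda/4\leq Z\leq C\ell^2$.
By \eqref{eq:Lambda} and \eqref{eq:Phidot},
\[
\dot Z\geq-C_1\mu^2\Lambda\geq-8C_1(m^{-2}+\alpha^2)Z.
\]
Hence $\ell\geq c\exp(-4C_1S)$.
Moreover, $\zeta>1/2$ and \eqref{eq:Phi} give $\Upsilon_s(R)\geq\ell^2/4$, so $|Re-e|\geq c\ell$.
By \eqref{eq:lever},
\[
|x-x_d|\geq r|Re-e|-C\ell\geq c\,r\ell
\]
for large $t$.
This proves \eqref{eq:lower} with $C_*=4C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $S(t)=\int_0^tm^{-2}$.
The nonnegative functions $\dot\kappa/\kappa$ and $\dot m/m$ add up to $2\dot r/r$, which is bounded.
Also $m\geq m(0)>0$ and $r=O(1+t)$.
Thus $\kappa$ and $m$ satisfy the hypotheses of Theorem \ref{thm:main} for every $\xi_d\in\mathcal T_r$, and (a) implies both (b) and (c).

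Suppose that (a) fails.
Then $m\to\infty$, and there are $B$ and $t_k\to\infty$ with $S(t_k)\leq B\log t_k$.
Since $m$ is nondecreasing, $S(t)\geq t/m(t)^2$.
Therefore
\[
r(t_k)^4\geq m(t_k)^2\geq\frac{t_k}{B\log t_k}.
\]
Apply Proposition \ref{prop:lower} with $\lambda r$ in place of $r$, where $\lambda>0$.
The resulting trajectory lies in $\mathcal T_r$, and $S$ is replaced by $\lambda^{-4}S$.
On an adjacent set,
\[
|x-x_d|(t_k)\geq c\Big(\frac{t_k}{\log t_k}\Big)^{1/4}t_k^{-C_*B/\lambda^4}.
\]
This tends to infinity once $\lambda^4>4C_*B$, so (b) and (c) both fail.

For the last assertion, use Theorem \ref{thm:main}(i) when $S(\infty)=\infty$, and the first bound in \eqref{eq:lower} when $S(\infty)<\infty$.
\end{proof}

\section{Example}
\label{sec:example}

The BlueROV2 Heavy model used by \citet{hampsey2026} has
\[
J=0.28I,\qquad D=(0,0,0.23)^\times,\qquad M=\diag(17,\,24.2,\,26.07).
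\]
The vertical axis $e_3$ is aligned, so Proposition \ref{prop:lower} applies with $e=e_3$ and $b=0$.
Let $\kappa\equiv1$, and command a vertical motion with steady yaw,
\[
R_d=\exp(te_3^\times),\qquad x_d=\lambda(1+t)^\gamma e_3,\qquad \lambda>0,\quad 0<\gamma\leq1.
\]
For any gains, there are three regimes.
\begin{itemize}
\item If $\gamma<1/4$, then $d=O(\exp(-ct^{1-4\gamma}))$ from almost every initial state.
By \eqref{eq:lower}, the power $1-4\gamma$ cannot be increased.
\item If $\gamma=1/4$, the outcome depends on $\lambda$.
For $\lambda\leq1$, Theorem \ref{thm:main}(i) applies with $m=\rho^2$ and a common $C_0$.
It gives $d=O(t^{1/4-c/\lambda^4})$ locally, with $c$ independent of $\lambda$, so the vehicle tracks locally for small $\lambda$.
For large $\lambda$, \eqref{eq:lower} shows that the position error diverges on an adjacent set.
\item If $\gamma>1/4$, then on an adjacent set the attitude error stays away from zero and the position error is at least $ct^\gamma$.
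\end{itemize}

The simulation in \citet{hampsey2026} follows a helix for a finite time, during which $x_d$ is bounded.
Theorem \ref{thm:helix} does not conflict with it.
The theorem shows that convergence cannot be guaranteed when a helix is continued indefinitely at constant body velocity.
With $\kappa=(1+t)^2$, Corollary \ref{cor:main}(b) gives almost-global exponential tracking of such a helix.

\section{Discussion}
\label{sec:discussion}

The fourth power in \eqref{eq:range} has a mechanical explanation.
At range $r$, a tilt error carries an inertia of order $r^2$.
Along a spinning trajectory the restoring torque makes the tilt precess at a rate of order $r^{-2}$.
The damper removes energy in proportion to the square of this rate, which is $r^{-4}$.
Retuning constant gains changes only the coefficient.

Theorem \ref{thm:sharp} characterises classes of trajectories defined by a range envelope.
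It does not say that each trajectory outside \eqref{eq:range} fails, and Theorem \ref{thm:helix} does not cover straight lines with constant attitude.
Failure is proved on open sets that accumulate at the desired state, and we do not claim that it occurs from almost every state.
The lower bounds concern the family \eqref{eq:law}.
The controller of \citet{welde2024}, for example, has no lever arm and no range restriction.
A growing gain factor keeps the equivariant error and the dissipation inequality \eqref{eq:energy}, and under the hypotheses of Theorem \ref{thm:main}(ii) the correction $F-F_d$ still tends to zero.
It would, however, amplify measurement noise, which is not modelled here.

\section{Conclusion}

For a fully actuated, neutrally buoyant submersible with coincident centres, the equivariant tracking law converges almost globally when the desired velocity is bounded and \eqref{eq:range} holds.
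Its critical range is $t^{1/4}$ for every inertia and every choice of gains.
With a gain factor, and under the regularity and monotonicity assumptions of Theorem \ref{thm:sharp}, tracking within a range envelope $r$ is decided by the growth of $\int\kappa^2r^{-4}$.
In particular, a factor $(1+t)^\beta$ suffices for all trajectories of bounded velocity exactly when $\beta>3/2$.

\end{document}
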